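\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sh}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Yt}{\widetilde{\mathbf{Y}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}

\title{\textbf{Three-Factor Hebbian Networks that Learn\\ Large-Margin Bilinear Rules in Any Trial Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

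\begin{document}
\maketitle
\vspace{-30pt}

\begin{abstract}
\noindent Animals discover how stimuli are related from experience that arrives in no helpful order, without being told what kind of relation to look for. Meta-learned networks with neuromodulated Hebbian plasticity (``AutoHebb'') reproduce this ability on small tasks. Their convergence theory, however, is of perceptron type: it treats the features as given.

We prove a worst-case convergence theorem for Hebbian networks that must find the features. The networks are feedforward and use the AutoHebb plasticity rule. They have linear hidden units, a noise input, random fixed mixing weights, a fixed quadratic readout, and two scalar neuromodulators. Suppose that stimuli come from a finite subset of the unit ball and are labeled, with margin $\gamma$, by the sign of $\ip{\bb B\x}{\bb C\x}$, where the unknown matrices satisfy $\|\bb B\x\|,\|\bb C\x\|\le1$ and $\|\bb B\|_F^2+\|\bb C\|_F^2\le\cD$. For each fixed $k$, with high probability, a network sized for $\cD$, $\gamma$ and the number of stimuli makes at most $\cD\gamma^{-2-2/k}\polylog(\cD/\gamma)$ errors on \emph{every} such trial sequence. We further show that (i) no learner can guarantee fewer than order $\cD\gamma^{-2}$ errors, (ii) the bound extends to mislabeled trials and changing rules, within a preset error budget, (iii) any uncued mixture of rankings and groupings on $N$ items with well-conditioned codes costs $N\polylog N$ errors, and (iv) a plastic readout of fixed exchangeable features can be forced to make $N^2/4$ errors on grouping alone.
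\end{abstract}

\section{Introduction}

Familiar things keep appearing in new combinations, and there are far too many combinations to learn one at a time. A learner must therefore find the features that govern how its stimuli interact. It must also do so from whatever experience it is given, which may be blocked, repetitive, or an unannounced mixture of tasks. A basic question is whether local synaptic plasticity under the control of a few global signals can meet both demands.

Levine, van Dijk and Kay \cite{autohebb} give experimental evidence that it can. Their AutoHebb networks, which build on \cite{miconi}, are feedforward and generate their own neuromodulators, which gate a three-factor Hebbian rule \cite{fremaux}. After meta-learning, these networks perform transitive inference (TI, or ranking), transitive equivalence (TE, or grouping), and uncued sequences of the two. The accompanying theory proves convergence of a single linear plastic readout on TI and gives a sufficient condition for linking two lists. It provides no algorithm or guarantee for TE or for mixed tasks. Those are the cases in which fixed features fall short: kernel models with the natural symmetries can perform TI \cite{lippl24} but not TE \cite{lippl25}.

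Past theory covers parts of this problem. The perceptron theorem \cite{novikoff} allows any trial order, but its features are fixed. Winnow \cite{littlestone} and its gradient-descent analogues \cite{amid} can select a few coordinates of a given basis. Stochastic gradient descent can find relevant directions from nearly linearly many examples, but these results assume independent samples from special distributions \cite{benarous,glasgow}.

The closest results come from online matrix prediction. Matrix exponentiated gradient \cite{tsuda,warmuth} and related methods learn rankings, groupings and other large-margin relations in any order, with nearly optimal guarantees \cite{hks,christiano,hpp}. In particular, Herbster, Pasteris and Tse \cite{hpt} obtain $\widetilde O(\cD/\gamma^2)$ errors when rows and columns carry side information, and our complexity measure is modeled on their quasi-dimension. These algorithms exponentiate a matrix of accumulated examples or solve a semidefinite program. They do not show that a Hebbian rule can do as well.

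In this study we show that a Hebbian rule nearly matches their error bound. Each plastic matrix in our networks is read once per trial, with the stimulus as its cue, and receives one outer-product update. There is no replay, recurrence, backpropagation or meta-learning. The stimuli may be dense and arbitrarily correlated. We know of no earlier worst-case guarantee of this kind for Hebbian plasticity. The architecture is designed for the proof, and we make no claim about the particular networks trained in \cite{autohebb}.

\section{The networks}\label{sec:networks}

\subsection{Architecture}

On each trial the network receives a stimulus $\x\in\mathbb R^d$ with $\|\x\|\le1$ and gives a response $\hat y\in\{-1,+1\}$. It then receives feedback $\phi$, equal to $1$ if $\hat y$ matches the label $y$ and $0$ otherwise. Every plastic matrix starts at zero and changes by
\[
(\text{fixed rate})\times(\text{scalar neuromodulator})\times(\text{postsynaptic activity})(\text{presynaptic activity})^\top .
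\]
This is Eq.~(4) of \cite{autohebb} without decay.

\paragraph{Main network.} There is one seed population, followed by $k$ parallel towers of $L$ layers each. Every population has $W$ linear units. The seed population receives a noise vector $\bm\zeta$ and has activity $\bb p_0=\bm\zeta-\bb P_0\x$. The input to tower $j$ is $\bb h_{j,0}=\bm\zeta-\bb p_0$.

Layer $\ell\in\{0,\dots,L-1\}$ of tower $j$ receives $\bb h=\bb h_{j,\ell}$. It contains three populations, with plastic matrices $\bb P,\bb Q,\bb R$ of its own (we suppress the indices $j,\ell$):
\begin{equation}\label{eq:layer}
\bb p=\bb h-\bb P\x,\qquad
\bb q=\bb h+\epsilon\,\bb Q\x,\qquad
\bb r=\frac{\eta_j}{\epsilon}(\bb q-\bb h)-\bb R\x .
\end{equation}
Fixed weights produce the input to the next layer and the score of the network:
\begin{equation}\label{eq:mix}
\bb h_{j,\ell+1}=\bb G_{j,\ell}\begin{bmatrix}\bb h-\bb p\\ \rho^{-1/2}\,\bb r\end{bmatrix},
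\qquad
f=\sum_{j=1}^k\sum_{\ell=0}^{L-1}\ip{\bb q_{j,\ell}}{\bb r_{j,\ell}} .
\end{equation}
The response is $+1$ if $f\ge0$ and $-1$ otherwise. This architecture differs from those benchmarked in \cite{autohebb} in its linear units, skip connections, noise input and quadratic readout.

\paragraph{Control network.} The two neuromodulators are $m_1=1-\phi$ and $m_2=-\hat y(1-\phi)$. Both vanish after a correct response. After an error, $m_1=1$ and $m_2=y$. The updates are
\begin{equation}\label{eq:update}
\Delta\bb P_0=m_1\,\bb p_0\x^\top,\qquad
\Delta\bb P=m_1\,\bb p\x^\top,\qquad
\Delta\bb Q=m_2\,\bb q\x^\top,\qquad
\Delta\bb R=\eta_jm_1\,\bb r\x^\top .
\end{equation}

Each layer thus runs two delta rules. The matrix $\bb P$ learns, at rate $1$, to recall $\bb h$ from $\x$. The matrix $\eta_j\bb Q-\bb R$, whose output is $\bb r$, learns at rate $\eta_j$ to recall $y\bb q$ from $\x$. We take $\epsilon$ small, so that $\bb q$ is close to $\bb h$.

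\subsection{Fixed parameters}\label{sec:parameters}

Let $\cX$ be a finite set of possible stimuli, $E\ge2$ an integer error budget, and $\rho\ge4$ a power of two. Logarithms are natural unless marked. Put
\begin{gather*}
\tau=\rho^{k+1},\qquad \eta_j=\rho^{-j},\qquad g_j=\eta_j/\rho,\qquad \epsilon=\frac1{2E\tau},\\
L=\bigl\lceil\tau\log(kE\tau^2)\bigr\rceil,\qquad
W=\Bigl\lceil72\tau^2\bigl(E\log(6|\cX|)+\log(8kL)\bigr)\Bigr\rceil .
\end{gather*}
The entries of $\bb G_{j,\ell}\in\mathbb R^{W\times2W}$ are $\mathcal N(0,(1-3g_j)/W)$. The noise is $\bm\zeta_t$ when $t-1$ errors have occurred, where the entries of $\bm\zeta_1,\bm\zeta_2,\dots$ are $\mathcal N(0,3/(4W))$. All these variables are independent. The current noise cancels from the response, so it could equally be drawn afresh on every trial.

The network depends on $\cX$ only through $\log|\cX|$. For a finite trial sequence fixed in advance, $\cX$ can be the set of stimuli in that sequence.

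\section{Tasks}\label{sec:tasks}

\subsection{Bilinear rules}

Let $(\x_t,y_t)$ be a finite or infinite sequence of trials. A \emph{fixed rule} for it is a pair of matrices $\bb B,\bb C$ of equal size with $\|\bb B\x_t\|,\|\bb C\x_t\|\le1$ for all $t$. Their rows are the hidden features, of which there may be any number. The \emph{complexity} of the rule and its \emph{loss} at margin $\gamma$ are
\[
\cD=\|\bb B\|_F^2+\|\bb C\|_F^2,\qquad
\cL_\gamma=\sum_t\max\Bigl\{0,\;1-\frac{y_t\ip{\bb B\x_t}{\bb C\x_t}}{\gamma}\Bigr\}.
\]
The rule has margin $\gamma$ if $\cL_\gamma=0$. For comparison, the perceptron bound for the fixed features $\x\x^\top$ is then $\|\bb B^\top\bb C\|_F^2/\gamma^2$, which can be as large as $\cD^2/(4\gamma^2)$.

\subsection{Ranking and grouping}

As in \cite{autohebb}, each of $N$ items has a code $\x_I\in\{-1,+1\}^d$, and a trial presents two concatenated codes. We scale this input to $(\x_I,\x_J)/\sqrt{2d}$. In a ranking task the label is $+1$ exactly when $I$ outranks $J$. In a grouping task it is $+1$ exactly when $I$ and $J$ belong to the same group.

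We call the codes \emph{well-conditioned} if their Gram matrix has least eigenvalue at least $d/4$. Independent uniform codes have this property with probability $1-\exp(-\Omega(d))$ once $d$ exceeds a large enough constant times $N$ \cite[Theorem 4.6.1]{vershynin}.

\subsection{Continual learning}

A \emph{mixture} divides the items into disjoint panels, each with its own ranking or grouping. Every trial presents two items from one panel. The panels can be interleaved in any way, and the learner is told neither the panels nor their task types.

We also allow the rule itself to change. A general \emph{rule} is a sequence $(\bb B_t,\bb C_t)$ with $\|\bb B_t\x_t\|,\|\bb C_t\x_t\|\le1$. Its loss is defined as above, using $\bb B_t,\bb C_t$ on trial $t$. Write $\bb b_{i,t},\bb c_{i,t}$ for the rows, with $\bb b_{i,0}=\bb c_{i,0}=\bb0$. The complexity is
\[
\cD=\sum_i\Bigl(\sum_{t\ge1}\|\bb b_{i,t}-\bb b_{i,t-1}\|\Bigr)^2+\sum_i\Bigl(\sum_{t\ge1}\|\bb c_{i,t}-\bb c_{i,t-1}\|\Bigr)^2 .
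\]
This agrees with the earlier definition for a fixed rule. A succession of fixed rules with complexities $\cD_1,\dots,\cD_K$ can be written as one rule of complexity at most $4(\cD_1+\dots+\cD_K)$: give each its own rows, and set them to zero while it is not in force.

\section{Results}\label{sec:results}

\subsection{A convergence theorem}

\begin{theorem}\label{thm:main}
For each integer $k\ge1$ there is a constant $c_k\ge4$ with the following property. Let $\cX$ be a finite subset of the unit ball of $\mathbb R^d$, let $0<\gamma\le1$, and let $E\ge2$ be an integer. Take $\rho$ to be the least power of two with $\rho\ge c_k\gamma^{-2/k}\log^6(2E/\gamma)$, so that
\[
\tau=O_k\bigl(\gamma^{-2-2/k}\log^{6k+6}(2E/\gamma)\bigr).
\]
With probability at least $1-\exp(-E)$ over its fixed weights and noise, the network of Section~\ref{sec:networks} satisfies
\[
\min\{\text{number of errors},\,E\}\;\le\;2\cL_\gamma+\tau\cD
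\]
simultaneously for every sequence of trials in $\cX\times\{-1,+1\}$ and every rule for that sequence.
\end{theorem}

Given upper bounds on $\cL_\gamma$ and $\cD$, we choose the least budget $E$ that exceeds $2\cL_\gamma+\tau\cD$. It exists because $\tau$ grows only polylogarithmically in $E$. The total number of errors is then at most $2\cL_\gamma+\tau\cD$, however long the lifetime, and the weights change only finitely often. The dimension $d$ does not appear in the bound.

The proof, in Appendix~\ref{app:main}, has two halves, like the proof of the perceptron theorem. First, the network learns only from errors, and this keeps the total activity of its layers bounded. Second, bounded activity forces the labels of the error trials to be nearly uncorrelated with every rule of low complexity. A rule with a margin is correlated with the labels of any set of trials, so there can be few errors.

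The second half is the new step. Random mixing makes the Gram matrices of a layer's two pathways add, so that neither pathway can cancel the other. We use the resulting matrix inequality through its resolvent. One tower gives the exponent $\gamma^{-4}$. Each further tower learns more slowly and uses the bound from the faster towers to control its remainder term.

The dependence on both $\cD$ and $\gamma$ is close to the best possible, by a standard argument.

\begin{proposition}\label{prop:lower}
Let $\cD\ge4$ and $0<\gamma\le1$. Every learner, possibly randomized, makes at least $\frac12\lfloor(\cD-2)/(2\gamma^2)\rfloor$ errors in expectation on some finite sequence that has a fixed rule of margin $\gamma$ and complexity at most $\cD$.
\end{proposition}

\subsection{Zero-shot inference and continual learning}

\begin{corollary}\label{cor:tasks}
Fix $N\ge2$ items with well-conditioned codes and an integer $F\ge0$. There is a one-tower network of depth $\polylog(N+F)$ and width $(N+F)\polylog(N+F)$ for which the following holds with probability at least $1-\exp(-N)$. For every mixture of rankings and groupings, and every sequence of its trials of which at most $F$ are mislabeled, the number of errors is at most
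\[
4F+O\bigl(N\log^{16}(N+F)\bigr).
\]
\end{corollary}

For example, take a single ranking or grouping, and present each pair once, in any order, with correct feedback. Every trial is then a new combination, and the network answers all but a $\polylog(N)/N$ fraction correctly. In a mixture, the bound counts all errors over the lifetime, including any caused by interference between tasks or by massed presentation of one pair.

\subsection{Comparison with fixed features}

The next statement separates these networks from learning confined to a readout. Its first part is a counting form of the additivity argument of Lippl and Stachenfeld \cite{lippl25}. The margin bound in its second part is the usual orthogonality argument.

\begin{proposition}\label{prop:fixed}
\leavevmode
\begin{enumerate}
\item[(a)] Let $N$ be even. Let $\varphi$ be an exchangeable feature map on pairs, meaning that $\ip{\varphi(I,J)}{\varphi(I',J')}$ depends only on whether $I=I'$ and whether $J=J'$. Suppose a deterministic learner responds $+1$ exactly when $\ip{\bb w}{\varphi(I,J)}\ge0$, where $\bb w$ is any linear combination of the features of earlier trials. On the grouping task with two equal groups, some trial sequence forces $N^2/4$ errors.
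\item[(b)] Let $d\ge2$, let $\bb O$ be an unknown orthogonal matrix, and let $\cX=\{\bb O\bm\xi/\sqrt d:\bm\xi\in\{-1,+1\}^d\}$. Label each stimulus by $\xi_a\xi_b$, for unknown $a<b$. With probability at least $1-\exp(-d)$, a one-tower network makes $O(d\log^{12}d)$ errors on every such sequence. For every fixed map from $\cX$ into the unit ball of a Hilbert space, some pair $a<b$ admits no linear margin larger than $\binom d2^{-1/2}$. The perceptron bound for that pair is therefore at least $\binom d2$.
\end{enumerate}
\end{proposition}

Propositions~\ref{prop:lower} and~\ref{prop:fixed} and Corollary~\ref{cor:tasks} are proved in Appendix~\ref{app:tasks}.

\section{Discussion}

We have shown that feedforward Hebbian plasticity, gated by two self-generated scalars, can find hidden features from an arbitrary trial sequence with nearly as few errors as any learner. For large-margin bilinear rules, restricting learning to this form costs at most a factor $\gamma^{-2/k}$ and logarithms in the worst-case error bound. Ranking and grouping need no separate mechanisms, since one network with random fixed weights handles both.

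The result has limits. It is asymptotic, and we have not tried to reduce the powers of the logarithm. The width grows with the error budget, so a given network is guaranteed to absorb only a bounded amount of noise and change. The theorem also counts errors under continuing feedback. It does not promise correct test responses after training on adjacent pairs alone, or one-shot list linking, both of which are studied in \cite{autohebb}.

It remains open whether one neuromodulator suffices in networks of this kind, and whether the factor $\gamma^{-2/k}$ can be removed. It would also be useful to know whether meta-learning finds the two ingredients on which the proof relies: random mixing of an outcome-dependent pathway with an outcome-independent one, and a geometric range of learning rates.

\begin{thebibliography}{99}

\bibitem{autohebb} D. Levine, D. van Dijk, and K. Kay. AutoHebb: Self-modifying neural networks that zero-shot infer and continually learn. arXiv:2610.40757, 2026.

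\bibitem{miconi} T. Miconi, A. Rawal, J. Clune, and K. O. Stanley. Backpropamine: training self-modifying neural networks with differentiable neuromodulated plasticity. \emph{ICLR}, 2019.

\bibitem{fremaux} N. Fr\'emaux and W. Gerstner. Neuromodulated spike-timing-dependent plasticity, and theory of three-factor learning rules. \emph{Frontiers in Neural Circuits}, 9:85, 2016.

\bibitem{lippl24} S. Lippl, K. Kay, G. Jensen, V. P. Ferrera, and L. F. Abbott. A mathematical theory of relational generalization in transitive inference. \emph{PNAS}, 121, 2024.

\bibitem{lippl25} S. Lippl and K. Stachenfeld. When does compositional structure yield compositional generalization? A kernel theory. \emph{ICLR}, 2025.

\bibitem{novikoff} A. B. J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

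\bibitem{amid} E. Amid and M. K. Warmuth. Winnowing with gradient descent. \emph{COLT}, 2020.

\bibitem{benarous} G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR}, 22, 2021.

\bibitem{glasgow} M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. \emph{ICLR}, 2024.

\bibitem{tsuda} K. Tsuda, G. R\"atsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 6:995--1018, 2005.

\bibitem{warmuth} M. K. Warmuth. Winnowing subspaces. \emph{ICML}, 2007.

\bibitem{hks} E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. \emph{COLT}, 2012. arXiv:1204.0136.

\bibitem{christiano} P. Christiano. Online local learning via semidefinite programming. \emph{STOC}, 2014. arXiv:1403.5287.

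\bibitem{hpp} M. Herbster, S. Pasteris, and M. Pontil. Mistake bounds for binary matrix completion. \emph{NeurIPS}, 2016.

\bibitem{hpt} M. Herbster, S. Pasteris, and L. Tse. Online matrix completion with side information. \emph{NeurIPS}, 2020. arXiv:1906.07255.

\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{hassibi} B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Transactions on Signal Processing}, 44:267--280, 1996.

\bibitem{davidson} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\end{thebibliography}

\appendix

\section{Proof of the convergence theorem}\label{app:main}

\paragraph{Notation.} Correct trials change nothing. We discard them, keep the first $M=\min\{\text{number of errors},E\}$ errors, and renumber these as $(\x_t,y_t)$, $t=1,\dots,M$. We may assume $M\ge1$. A \emph{signal} is a vector in $\mathbb R^M$. Matrix norms are operator norms unless marked $F$, and $\preceq$ is the positive semidefinite order. We will use the bounds $\eta_j\le1/4$ and $1/\tau\le g_j\le1/16$.

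Let $\Y=\operatorname{diag}(y_1,\dots,y_M)$. Let $\bm\Gamma$ have entries $\Gamma_{tt'}=\ip{\x_t}{\x_{t'}}$ for $t'<t$ and zero otherwise. Define
\[
\T_\eta=(\I+\eta\bm\Gamma)^{-1}\eta\bm\Gamma,\qquad \Sh=\T_1,\qquad \Yt=\Y(\I-\epsilon\bm\Gamma\Y)^{-1}.
\]
Since $\epsilon\|\bm\Gamma\|\le\epsilon M\le1/(2\tau)$, a geometric series gives
\begin{equation}\label{eq:Ytilde}
\|\Yt-\Y\|\le1/\tau .
\end{equation}
When every stimulus is the same unit vector, $\Sh$ delays a signal by one trial. In general we use it to measure how quickly a signal varies, through the seminorm and norms
\[
[\bb a]=\sup_{n\ge1}\frac{\|\bb a-\Sh^n\bb a\|}{\sqrt n},\qquad
\|\bb a\|_\eta=\max\bigl\{\sqrt\eta\,\|\bb a\|,\,[\bb a]\bigr\}.
\]

\subsection{Plastic weight updates}

Consider one unit that follows the delta rule with teaching signal $\bb z$:
\[
\bb w_1=\bb0,\qquad o_t=\ip{\bb w_t}{\x_t},\qquad \bb w_{t+1}=\bb w_t+\eta(z_t-o_t)\x_t .
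\]
Its output satisfies $\bb o=\eta\bm\Gamma(\bb z-\bb o)$, so $\bb o=\T_\eta\bb z$. The next lemma rests on the classical energy inequality for this rule \cite{hassibi}.

\begin{lemma}\label{lem:delta}
Let $0<\eta\le1$.
\begin{enumerate}
\item[(a)] We have $(\I-\Sh)\T_\eta=\eta\Sh(\I-\T_\eta)$ and $\T_\eta=\sum_{n\ge1}\eta(1-\eta)^{n-1}\Sh^n$. Both $\Sh$ and $\T_\eta$ have norm at most $1$.
\item[(b)] If $b_t=\ip{\bb c_t}{\x_t}$ and $\bb c_0=\bb0$, then $[\bb b]\le\sum_t\|\bb c_t-\bb c_{t-1}\|$.
\item[(c)] If $\eta\le1/4$, then $\|\T_\eta\bb z\|^2\le\ip{\bb z}{\T_\eta\bb z}+\frac23\eta\|\bb z\|^2$ for every signal $\bb z$.
\end{enumerate}
\end{lemma}

\begin{proof}
First run the delta rule at rate $1$. Fix a vector $\bb c$ and a time $t_0$. Set $b_t=\ip{\bb c}{\x_t}$ for $t\ge t_0$ and $b_t=0$ otherwise. For $t\ge t_0$, the bound $\|\x_t\|\le1$ gives
\[
\|\bb w_{t+1}-\bb c\|^2-\|\bb w_t-\bb c\|^2\le2(z_t-o_t)(o_t-b_t)+(z_t-o_t)^2=(z_t-b_t)^2-(o_t-b_t)^2 .
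\]
If $\bb z$ vanishes before $t_0$, then so does $\Sh\bb z$, and $\bb w_{t_0}=\bb0$. Summing yields
\[
\|\Sh\bb z-\bb b\|^2\le\|\bb z-\bb b\|^2+\|\bb c\|^2 .
\]
Taking $\bb c=\bb0$ and $t_0=1$ shows that $\|\Sh\|\le1$. Iterating from $\bb z=\bb b$ shows that $\|\Sh^n\bb b-\bb b\|^2\le n\|\bb c\|^2$, that is, $[\bb b]\le\|\bb c\|$. The signal in (b) is a sum of such signals, one for each increment $\bb c_{t_0}-\bb c_{t_0-1}$. The triangle inequality proves (b).

Both sides of the first identity in (a) equal $\eta\bm\Gamma(\I+\bm\Gamma)^{-1}(\I+\eta\bm\Gamma)^{-1}$. The identity can be rewritten as $\T_\eta=\eta\Sh+(1-\eta)\Sh\T_\eta$, which gives the series. Its coefficients sum to $1$, so $\|\T_\eta\|\le1$.

For (c), run the delta rule at rate $\eta$. Then
\[
\|\bb w_{t+1}\|^2-\|\bb w_t\|^2\le\eta\bigl(2(1-\eta)z_to_t-(2-\eta)o_t^2+\eta z_t^2\bigr).
\]
The left sides have a nonnegative sum. Hence $(2-\eta)\|\bb o\|^2\le2(1-\eta)\ip{\bb z}{\bb o}+\eta\|\bb z\|^2$. Divide by $2(1-\eta)$, which lies between $3/2$ and $2-\eta$.
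\end{proof}

Let $\bb H_{j,\ell}\in\mathbb R^{M\times W}$ have as its $t$th row the activity $\bb h_{j,\ell}$ on trial $t$, and let $\bb Z$ have rows $\bm\zeta_1,\dots,\bm\zeta_M$. By Eqs.~\eqref{eq:layer} and \eqref{eq:update}, the corresponding matrices for $\bb h-\bb p$, $y\bb q$ and $\bb r$ are
\[
\Sh\bb H_{j,\ell},\qquad \Yt\bb H_{j,\ell},\qquad \T_{\eta_j}\Yt\bb H_{j,\ell}.
\]
Therefore
\begin{equation}\label{eq:recursion}
\bb H_{j,0}=\Sh\bb Z,\qquad
\bb H_{j,\ell+1}=\begin{bmatrix}\Sh\bb H_{j,\ell}&\ \rho^{-1/2}\T_{\eta_j}\Yt\bb H_{j,\ell}\end{bmatrix}\bb G_{j,\ell}^\top .
\end{equation}

\subsection{Fixed weights}

Write $\X_{j,\ell}=\bb H_{j,\ell}\bb H_{j,\ell}^\top$ and
\[
\Phi_j(\X)=\Sh\X\Sh^\top+\rho^{-1}\,\T_{\eta_j}\Yt\X\Yt^\top\T_{\eta_j}^\top .
\]
The errors depend on the random weights, so we prove the next estimate for all possible error sequences at once.

\begin{lemma}\label{lem:random}
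With probability at least $1-\exp(-E)$, the following holds for every list of at most $E$ trials in $\cX\times\{-1,+1\}$. The matrices defined from the list by Eq.~\eqref{eq:recursion} satisfy, for all $j$ and all $\ell<L$,
\[
\tfrac12\Sh\Sh^\top\preceq\X_{j,0}\preceq\Sh\Sh^\top,\qquad
(1-4g_j)\Phi_j(\X_{j,\ell})\preceq\X_{j,\ell+1}\preceq(1-2g_j)\Phi_j(\X_{j,\ell}).
\]
\end{lemma}

\begin{proof}
Let $\bb A$ be an $M\times W$ matrix, $M\le W$, with independent $\mathcal N(0,1/W)$ entries. By \cite[Theorem II.13]{davidson}, all its singular values lie within $\sqrt{M/W}+u$ of $1$, except with probability at most $2\exp(-Wu^2/2)$. Take $u=1/(6\tau)$ and note that $W\ge36\tau^2M$. Then
\begin{equation}\label{eq:gauss}
(1-1/\tau)\I\preceq\bb A\bb A^\top\preceq(1+1/\tau)\I
\end{equation}
except with probability at most $2\exp(-W/(72\tau^2))$.

Fix a list. Applying Eq.~\eqref{eq:gauss} to $\sqrt{4/3}\,\bb Z$ gives the first assertion. The block matrix in Eq.~\eqref{eq:recursion} is independent of $\bb G_{j,\ell}$. By polar decomposition it equals $\Phi_j(\X_{j,\ell})^{1/2}\bb U$, where $\bb U$ has orthonormal rows. Conditionally on $\bb U$, the matrix $(1-3g_j)^{-1/2}\bb U\bb G_{j,\ell}^\top$ is distributed as $\bb A$. Since $1/\tau\le g_j$, Eq.~\eqref{eq:gauss} gives the second assertion.

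There are at most $2(2|\cX|)^E$ lists, and $kL+1\le2kL$ events for each. The total failure probability is at most
\[
8kL(2|\cX|)^E\exp\bigl(-W/(72\tau^2)\bigr)\le3^{-E}.\qedhere
\]
\end{proof}

From now on we assume that this event holds, and the list is the actual sequence of errors. The rest of the proof is deterministic.

\subsection{Errors keep the activity bounded}

\begin{lemma}\label{lem:energy}
For each tower $j$, with $g=g_j$, there is a symmetric matrix $\X$ such that
\begin{equation}\label{eq:certificate}
\tfrac12\Sh\Sh^\top\preceq\X\preceq kE\tau\,\I,\qquad
\Phi_j(\X)\preceq\X+10g(\X+g\I).
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_{j,\ell}=\sum_ty_t\ip{\bb q_{j,\ell}(t)}{\bb r_{j,\ell}(t)}$. Apply Lemma~\ref{lem:delta}(c) to each column of $\Yt\bb H_{j,\ell}$. Since $\|\Yt\|^2\le3/2$ by Eq.~\eqref{eq:Ytilde},
\[
\|\T_{\eta_j}\Yt\bb H_{j,\ell}\|_F^2\le\sigma_{j,\ell}+\eta_j\tr\X_{j,\ell}.
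\]
Lemma~\ref{lem:random}, together with $\|\Sh\|\le1$ and $\eta_j/\rho=g_j$, now gives
\[
\tr\X_{j,\ell+1}\le(1-2g_j)\tr\X_{j,\ell}+\rho^{-1}\|\T_{\eta_j}\Yt\bb H_{j,\ell}\|_F^2
\le(1-g_j)\tr\X_{j,\ell}+\rho^{-1}\sigma_{j,\ell}.
\]
Every trial in the list is an error, so $\sum_{j,\ell}\sigma_{j,\ell}=\sum_ty_tf_t\le0$. This is the only place where we use the readout. Summing over $j$ and $\ell$, and using $\tr\X_{j,0}\le M$, we obtain
\[
\sum_j\Bigl(\tr\X_{j,L}+g_j\sum_{\ell<L}\tr\X_{j,\ell}\Bigr)\le kE .
\]

Fix $j$ and set $\X=\sum_{\ell<L}(1-g)^\ell\X_{j,\ell}$. Then $\X\succeq\X_{j,0}$ and $\tr\X\le kE/g\le kE\tau$, which proves the first assertion. By the lower bound in Lemma~\ref{lem:random} and the choice of $L$,
\[
(1-5g)\Phi_j(\X)\preceq\sum_{\ell=1}^{L}(1-g)^\ell\X_{j,\ell}\preceq\X+kE\exp(-gL)\,\I\preceq\X+g^2\I .
\]
The second assertion follows because $(1-5g)^{-1}\le1+10g\le2$.
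\end{proof}

\subsection{Learning}

We now show that Eq.~\eqref{eq:certificate} forces cancellation among the labels of the errors. Call a signal $\bb v$ \emph{$\theta$-smooth} if $\|\bb v\|\le1$ and $\|\bb v-\Sh\bb v\|\le\theta$. Let $\beta(\eta)$ be the least number such that
\[
|\ip{\bb v}{\Y\bb v'}|\le\beta(\eta)\sqrt\theta
\qquad\text{for all }\theta\ge\eta\text{ and all $\theta$-smooth }\bb v,\bb v'.
\]
Trivially, $\beta(\eta)\le\eta^{-1/2}$. Put $\Lambda=\lceil\log_2(kE\tau^3)\rceil$. The next proof uses two elementary facts about signals, Lemmas~\ref{lem:dyadic} and~\ref{lem:filter}.

\begin{proposition}\label{prop:key}
There is an absolute constant $C\ge1$ such that, for every tower $j$,
\[
\beta(g_j)\le C\Lambda^2\max\bigl\{\sqrt\rho,\,\beta(\eta_j)\bigr\}.
\]
\end{proposition}

\begin{proof}
Write $\eta=\eta_j$, $g=g_j$ and $\T=\T_\eta$, and take $\X$ from Lemma~\ref{lem:energy}. Values $\theta\ge\eta$ are covered by the definition of $\beta(\eta)$. So let $g\le\theta\le\eta$, and let $\bb v$ be $\theta$-smooth. For $s\ge g$ define
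\[
\bb a_s=s(\X+s\I)^{-1}\bb v .
\]
As $s$ increases, $\bb a_s$ passes from nearly zero to nearly $\bb v$. We bound the change in $\ip{\bb a_s}{\Y\bb a_s}$ each time $s$ doubles.

\medskip
\noindent\emph{Step 1: $\bb a_s$ varies slowly.}
Let $\bb z=\bb a_s/s$. Then $\X\bb z=\bb v-s\bb z$, $\|\bb z\|\le1/s$, and $\ip{\bb z}{(\X+s\I)\bb z}\le1/s$. Convexity of the quadratic form of $\X$ gives
\begin{align}
\ip{\bb z}{\bigl(\Sh^n\X(\Sh^n)^\top-\X\bigr)\bb z}
&\ge2\ip{(\Sh^n)^\top\bb z-\bb z}{\X\bb z}\notag\\
&=2\ip{\bb z}{\Sh^n\bb v-\bb v}+2s\ip{\bb z}{\bb z-\Sh^n\bb z}\notag\\
&\ge\frac2s\bigl(\ip{\bb a_s}{\bb a_s-\Sh^n\bb a_s}-n\theta\bigr).\label{eq:convex}
\end{align}
On the other hand, Eq.~\eqref{eq:certificate} implies $\Sh\X\Sh^\top\preceq\X+10g(\X+s\I)$. By induction, using $\Sh\Sh^\top\preceq\I$,
\[
\Sh^n\X(\Sh^n)^\top-\X\preceq\bigl((1+10g)^n-1\bigr)(\X+s\I).
\]
If $10gn\le1$, the coefficient on the right is at most $20gn$, and Eq.~\eqref{eq:convex} gives $\ip{\bb a_s}{\bb a_s-\Sh^n\bb a_s}\le11\theta n$. If $10gn>1$, this inner product is at most $2\le20\theta n$. Thus
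\begin{equation}\label{eq:slow}
\ip{\bb a_s}{\bb a_s-\Sh^n\bb a_s}\le20\theta n\qquad\text{for all }n\ge1 .
\end{equation}

\medskip
\noindent\emph{Step 2: the outcome-dependent pathway is small on $\bb a_s$.}
Use Eq.~\eqref{eq:certificate}, and then Eq.~\eqref{eq:convex} with $n=1$. Since $\ip{\bb a_s}{\bb a_s-\Sh\bb a_s}\ge0$,
\[
\rho^{-1}\|\X^{1/2}\Yt^\top\T^\top\bb z\|^2
\le\ip{\bb z}{(\X-\Sh\X\Sh^\top)\bb z}+\frac{10g}{s}\le\frac{12\theta}{s}.
\]
Equivalently,
\begin{equation}\label{eq:signed}
\|\X^{1/2}\Yt^\top\T^\top\bb a_s\|^2\le12\rho\theta s .
\end{equation}

\medskip
\noindent\emph{Step 3: one doubling.}
Let
\[
\bm\psi=\bb a_{2s}-\bb a_s=s\X(\X+s\I)^{-1}(\X+2s\I)^{-1}\bb v .
\]
Then $\|\bm\psi\|\le1$. Also $\bm\psi=\X^{1/2}\bm\chi$ with $\|\bm\chi\|\le1/(4\sqrt s)$, because $\sqrt x/(x+s)\le1/(2\sqrt s)$ and $s/(x+2s)\le1/2$ for $x\ge0$. Since $\Y$ is symmetric,
\[
\ip{\bb a_{2s}}{\Y\bb a_{2s}}-\ip{\bb a_s}{\Y\bb a_s}=\ip{\bm\psi}{\Y\bb a_s}+\ip{\bm\psi}{\Y\bb a_{2s}} .
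\]
Let $\bb a$ be either $\bb a_s$ or $\bb a_{2s}$, and put $\bb u=\bb a-\T^\top\bb a$. We split
\[
\ip{\bm\psi}{\Y\bb a}=\ip{\bm\chi}{\X^{1/2}\Yt^\top\T^\top\bb a}+\ip{\bm\psi}{(\Y-\Yt^\top)\T^\top\bb a}+\ip{\bm\psi}{\Y\bb u}.
\]
In absolute value, the first term is at most $2\sqrt{\rho\theta}$ by Eq.~\eqref{eq:signed}, and the second is at most $1/\tau\le\theta$ by Eq.~\eqref{eq:Ytilde}.

For the third term, Eq.~\eqref{eq:slow} and Lemma~\ref{lem:filter} give $\|\bb u\|_\eta\le5\sqrt{20\theta}$ and $[\bm\psi]\le2\sqrt{40\theta}$. As $\theta\le\eta$, it follows that $\|\bm\psi\|_\eta\le13\sqrt\eta$. By Lemma~\ref{lem:dyadic}, the third term is $O(\Lambda\beta(\eta)\sqrt\theta)$. Hence
\begin{equation}\label{eq:doubling}
\bigl|\ip{\bb a_{2s}}{\Y\bb a_{2s}}-\ip{\bb a_s}{\Y\bb a_s}\bigr|=O\bigl((\sqrt\rho+\Lambda\beta(\eta))\sqrt\theta\bigr),
\end{equation}
with an absolute implied constant.

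\medskip
\noindent\emph{Step 4: the endpoints.}
From $\Sh\Sh^\top\preceq2\X$ we get $\|(\X+g\I)^{-1}\Sh\|^2\le1/(2g)$. Writing $\bb v=(\bb v-\Sh\bb v)+\Sh\bb v$, we find
\[
\|\bb a_g\|\le\theta+\sqrt{g/2}\le2\sqrt\theta,
\qquad\text{so}\qquad|\ip{\bb a_g}{\Y\bb a_g}|\le4\theta .
\]
At $s=2^\Lambda g\ge kE\tau^2$ we have $\|\bb v-\bb a_s\|\le\|\X\|/s\le1/\tau\le\theta$. There $\ip{\bb a_s}{\Y\bb a_s}$ is within $2\theta$ of $\ip{\bb v}{\Y\bb v}$. Summing Eq.~\eqref{eq:doubling} over the $\Lambda$ doublings gives
\[
|\ip{\bb v}{\Y\bb v}|=O\bigl(\Lambda^2\max\{\sqrt\rho,\beta(\eta)\}\sqrt\theta\bigr).
\]
Finally, if $\bb v$ and $\bb v'$ are $\theta$-smooth, then so are $\bb v_\pm=(\bb v\pm\bb v')/2$. The identity $\ip{\bb v}{\Y\bb v'}=\ip{\bb v_+}{\Y\bb v_+}-\ip{\bb v_-}{\Y\bb v_-}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\beta(\eta_1)\le\sqrt\rho$, $g_j=\eta_{j+1}$ for $j<k$, and $g_k=1/\tau$. Applying Proposition~\ref{prop:key} to the towers in turn gives $\beta(1/\tau)\le(C\Lambda^2)^k\sqrt\rho$. Lemma~\ref{lem:dyadic} with $\eta=1/\tau$ then shows that, for all signals $\bb a,\bb b$,
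\begin{equation}\label{eq:final}
|\ip{\bb a}{\Y\bb b}|\le\frac\kappa2\bigl(\|\bb a\|^2+\|\bb b\|^2+\tau[\bb a]^2+\tau[\bb b]^2\bigr),
\qquad\kappa=28\,C^k\Lambda^{2k+1}\rho^{-k/2}.
\end{equation}

Put $\lambda=\log(2E/\gamma)\ge1$. The choice of $\rho$ gives $\Lambda=O_k(\lambda\log c_k)$, with an implied constant that does not depend on $c_k$. It also gives $\rho^{-k/2}\le c_k^{-k/2}\gamma\lambda^{-3k}$. Since $3k\ge2k+1$, we can fix $c_k$ so large that $\kappa\le\gamma/2$ for all $E$ and $\gamma$.

Now take any rule and restrict it to the $M$ error trials. This increases neither its loss nor its complexity. For each row $i$, apply Eq.~\eqref{eq:final} to the signals $a_t=\ip{\bb b_{i,t}}{\x_t}$ and $b_t=\ip{\bb c_{i,t}}{\x_t}$, and sum over $i$. The squared norms add up to at most $2M$. By Lemma~\ref{lem:delta}(b), the squared seminorms add up to at most $\cD$. Therefore
\[
\gamma(M-\cL_\gamma)\le\sum_{t=1}^My_t\ip{\bb B_t\x_t}{\bb C_t\x_t}\le\frac\gamma2\Bigl(M+\frac{\tau\cD}{2}\Bigr).
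\]
It follows that $M\le2\cL_\gamma+\tau\cD$.
\end{proof}

\section{Proofs for the tasks}\label{app:tasks}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $n=\lfloor(\cD-2)/(2\gamma^2)\rfloor$, and let $\bb e_0,\dots,\bb e_n$ be orthonormal. Present $\x_t=(\bb e_0+\bb e_t)/\sqrt2$ for $t=1,\dots,n$, with independent uniform labels. Any learner makes $n/2$ errors in expectation. For every choice of labels, the rule $\bb B=\sqrt2\,\gamma\sum_ty_t\bb e_t^\top$, $\bb C=\sqrt2\,\bb e_0^\top$ has margin $\gamma$ and complexity $2\gamma^2n+2\le\cD$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
We use standard factorizations of the two relations (compare \cite{hks,hpt}). Let $n=\lceil\log_2N\rceil$. On each panel there are vectors $\bb u_I,\bb v_J$ of squared norm at most $n$ whose inner product is $1$ when the label is $+1$, and $0$ otherwise.

For a grouping, take both to be the indicator vector of the item's group. For a ranking, write ranks as $n$-bit strings, with larger numbers for higher ranks, and index coordinates by strings $\pi$ of length less than $n$. Let $\bb u_I$ indicate the strings $\pi$ for which $\pi1$ is a prefix of the rank of $I$. Let $\bb v_J$ indicate those for which $\pi0$ is a prefix of the rank of $J$. The two vectors share one coordinate if $I$ outranks $J$, and none otherwise.

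Pad these vectors to a common length and set
\[
\gamma=\frac1{2n+1},\qquad
\bb b_I=\sqrt\gamma\,(\sqrt2\,\bb u_I,\,1),\qquad
\bb c_J=\sqrt\gamma\,(\sqrt2\,\bb v_J,\,-1).
\]
These vectors lie in the unit ball, and within each panel $\ip{\bb b_I}{\bb c_J}$ is $\gamma$ times the correct label.

The matrix with columns $\x_I/\sqrt{2d}$ has least singular value at least $1/\sqrt8$. Hence some linear map of squared Frobenius norm at most $8N$ sends every $\x_I/\sqrt{2d}$ to $\bb b_I$. Let $\bb B$ apply this map to the first half of the input, and define $\bb C$ likewise on the second half. This rule has $\cD\le16N$. A correctly labeled trial has loss $0$ and a mislabeled one has loss $2$, so $\cL_\gamma\le2F$.

Apply Theorem~\ref{thm:main} with $k=1$, $|\cX|\le N^2$, and the least budget $E>4F+16N\tau$. Then $E\ge N$ and $\log(2E/\gamma)=O(\log(N+F))$, so $\tau=O(\log^{16}(N+F))$. The depth and width follow from Section~\ref{sec:parameters}.
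\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
(a) For distinct pairs, $\ip{\varphi(I,J)}{\varphi(I',J')}$ is an affine function of the indicators of $I=I'$ and $J=J'$. So at any time the score of a pair not yet presented has the form $f(I,J)=\alpha_I+\alpha'_J$.

Match the items into $N/2$ couples, each with one item from either group. Products of two couples partition the ordered pairs into $N^2/4$ blocks $\{I,I'\}\times\{J,J'\}$, where $I,J$ lie in the first group. In a block from which nothing has been presented,
\[
f(I,J)+f(I',J')=f(I,J')+f(I',J).
\]
Four correct responses would make the left side nonnegative and the right side negative. We can therefore visit the blocks in turn and present, from each, one pair that the learner gets wrong.

(b) The rule $\bb B=\sqrt d\,\bb e_a^\top\bb O^\top$, $\bb C=\sqrt d\,\bb e_b^\top\bb O^\top$ has margin $1$ and complexity $2d$. Theorem~\ref{thm:main} with $k=1$ gives the error bound.

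Now let $\varphi$ be a fixed map into the unit ball, and take $\bm\xi$ uniform. If a unit vector separates the labels $\xi_a\xi_b$ with margin $\gamma'$, then $\gamma'\le\|\mathbb E[\xi_a\xi_b\varphi]\|$. The functions $\xi_a\xi_b$ are orthonormal, so Bessel's inequality gives $\sum_{a<b}\|\mathbb E[\xi_a\xi_b\varphi]\|^2\le1$. Some term of this sum is at most $\binom d2^{-1}$.
\end{proof}

\section{Supplementary mathematical statements}

The two lemmas below use only Lemma~\ref{lem:delta}(a) and the definitions in Appendix~\ref{app:main}. The first is a dyadic decomposition of the kind familiar from Littlewood--Paley theory.

\begin{lemma}\label{lem:dyadic}
Let $\eta=2^{-m}$ for an integer $m\ge0$. For all signals $\bb a,\bb b$,
\[
|\ip{\bb a}{\Y\bb b}|\le28(m+1)\,\beta(\eta)\,\eta^{-1/2}\,\|\bb a\|_\eta\|\bb b\|_\eta .
\]
If $\eta\ge1/\tau$, then $m+1\le\Lambda$.
\end{lemma}

\begin{proof}
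By scaling, assume $\|\bb a\|_\eta,\|\bb b\|_\eta\le1$. Define the averages $\bb A_i=2^{-i}\sum_{n=0}^{2^i-1}\Sh^n$. They satisfy $\bb A_0=\I$, $\|\bb A_i\|\le1$, and
\[
(\I-\Sh)\bb A_i=2^{-i}(\I-\Sh^{2^i}),\qquad
\bb A_i-\bb A_{i+1}=\tfrac12\bb A_i(\I-\Sh^{2^i}).
\]
Write $\bb a=\sum_{i=0}^m\bb a^{(i)}$, where $\bb a^{(i)}=(\bb A_i-\bb A_{i+1})\bb a$ for $i<m$ and $\bb a^{(m)}=\bb A_m\bb a$. Each $\bb a^{(i)}$ is $\bb A_i$ applied to a vector of norm at most $2^{i/2}$. Hence $2^{-1-i/2}\bb a^{(i)}$ is $2^{-i}$-smooth.

Decompose $\bb b$ in the same way. The definition of $\beta(\eta)$, with $\theta=2^{-\min(i,i')}\ge\eta$, gives
\[
|\ip{\bb a^{(i)}}{\Y\bb b^{(i')}}|\le4\beta(\eta)\,2^{\max(i,i')/2}.
\]
The sum over $i$ and $i'$ is at most $4\beta(\eta)\sum_{i=0}^m(2i+1)2^{i/2}\le28(m+1)\beta(\eta)2^{m/2}$. The last assertion is immediate from the definition of $\Lambda$.
\end{proof}

\begin{lemma}\label{lem:filter}
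Let $0<\eta\le1$, and suppose that $\ip{\bb a}{\bb a-\Sh^n\bb a}\le\sigma n$ for all $n\ge1$. Then
\[
[\bb a]\le\sqrt{2\sigma}\qquad\text{and}\qquad\|\bb a-\T_\eta^\top\bb a\|_\eta\le5\sqrt\sigma .
\]
\end{lemma}

\begin{proof}
For any matrix $\bb A$ of norm at most $1$ and any signal $\bb c$,
\begin{equation}\label{eq:contraction}
\|\bb c-\bb A\bb c\|^2\le2\ip{\bb c}{\bb c-\bb A\bb c}.
\end{equation}
Taking $\bb A=\Sh^n$ gives the first assertion.

Put $\bb b=\T_\eta^\top\bb a$ and $\bb u=\bb a-\bb b$. The series for $\T_\eta$ and Eq.~\eqref{eq:contraction} give
\[
\ip{\bb a}{\bb u}\le\sum_{n\ge1}\eta(1-\eta)^{n-1}\sigma n=\frac\sigma\eta,\qquad\|\bb u\|^2\le\frac{2\sigma}\eta .
\]
It remains to bound $[\bb u]$. If $n\ge1/\eta$, then $\|\bb u-\Sh^n\bb u\|\le2\|\bb u\|\le\sqrt{8\sigma n}$.

Suppose $n<1/\eta$. The matrices $\Sh$ and $\T_\eta$ commute, so transposing the identity in Lemma~\ref{lem:delta}(a) gives $(\I-\Sh^\top)\bb b=\eta\Sh^\top\bb u$. Consequently
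\[
\ip{\bb b}{\bb b-\Sh^n\bb b}=\eta\sum_{i=1}^n\ip{\Sh^i\bb b}{\bb u}.
\]
For $i\le n$, Cauchy--Schwarz gives
\[
\ip{\Sh^i\bb b}{\bb u}=\ip{\bb a}{\bb u}+\ip{\Sh^i\bb a-\bb a}{\bb u}-\ip{\Sh^i\bb u}{\bb u}
\le\frac\sigma\eta+\frac{2\sigma}\eta+\frac{2\sigma}\eta .
\]
By Eq.~\eqref{eq:contraction}, $\|\bb b-\Sh^n\bb b\|\le\sqrt{10\sigma n}$. Therefore $\|\bb u-\Sh^n\bb u\|\le(\sqrt2+\sqrt{10})\sqrt{\sigma n}\le5\sqrt{\sigma n}$.
\end{proof}

\end{document}
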